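# Minimum Variance Sparse-Valued Estimation for the Sparse Signal in Noise Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $S$-sparse vector of length $N>S$ is observed in white Gaussian noise of variance $\sigma^2$. We ask how much variance it costs, at a prescribed bias, to require that every estimate have at most $K$ nonzero entries. We show that this requirement excludes no bias function, and that the minimum variance solves a convex problem and is attained without randomization. For unbiased estimation, the minimax variance is finite if and only if $K\ge S$, and we determine it exactly for $S=1$. For $S\le K<N$, put $n=N-S+1$ and $k=K-S+1$. If $n/k$ exceeds a constant multiple of $\sqrt{\ln n}$, the minimax variance equals $\sigma^2[S-1+2n^2/(\pi k)]$ up to an error exponentially small in $(n/k)^2$. Without this condition, we determine it within a factor $1+O(n^{-1/3})$ as $n\to\infty$. For $K\ge S$, we also sharpen the unbiased Barankin bound to a bound for sparse-valued estimators that is asymptotically exact at high SNR.**

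***Index Terms*—Sparsity, denoising, Barankin bound, unbiased estimation, minimax variance, $k$-support norm, unbiased sparsification.**

## I. Introduction

In the *sparse signal in noise model* (SSNM), a deterministic vector $\mathbf x$ is to be estimated from

$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf x\in\mathcal X_S\triangleq\{\mathbf x'\in\mathbb R^N:\|\mathbf x'\|_0\le S\},$$

where $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\sigma^2$ and $S$ are known. An estimate that is to be stored or transmitted should often be sparse as well. We call an estimator *$K$-sparse* if all its values lie in $\mathcal X_K$, and we ask what this property costs when the bias is prescribed. The choice $K=S$ just requires the estimates to belong to the parameter set.

Without this requirement, the least variance at a point $\mathbf x_0$, known as the Barankin bound [1], was found by Schmutzhard, Jung, and Hlawatsch [2]. For unbiased estimators it equals

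$$\sigma^2\big[S+g(\mathbf x_0)(N-S)\big],\qquad g(\mathbf x_0)\triangleq 1-\prod_{i\in I}\big(1-e^{-x_{0,i}^2/\sigma^2}\big), \tag{1}$$

where $I$ is any set of $S$ indices containing the support $\mathcal S(\mathbf x_0)$. Related bounds appear in [3], [4], and general system matrices are treated in [5]. All these bounds allow nonsparse estimates. This is pointed out in [2], and in [5] the constraint is set aside, partly because it complicates the analysis. The large worst-case risks found in [6] concern a different notion of sparsity, namely consistent detection of the zero entries.

Another line of work replaces a *known* vector by a random sparse vector with the same mean, using inverse probability weights [7]. The optimal rule is known [8]–[10]. Applied to $\mathbf y$, it gives a randomized unbiased $K$-sparse estimator. We will see that every rule of this kind has unbounded variance on $\mathcal X_S$ when $K=S$. To our knowledge, the best unbiased $K$-sparse estimator has not been studied. Even its existence is not obvious without randomization: for $S=N$, the only unbiased estimator is $\mathbf y$ itself.

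We show that nonrandomized unbiased $K$-sparse estimators exist whenever $S<N$. Their variance is governed by one explicit function $V(n,k)$, which is close to $2n^2/(\pi k)$ for $k\ll n$.

- For $S=1$ and $K<N$, the minimax variance is exactly $\sigma^2V(N,K)$.
- For $K\ge S$, the bound (1) holds with $V(N-S,K)$ in place of $N-S$, and this factor is optimal at high SNR.
- For $K=S$ and large $N-S$, the minimax variance is $\sigma^2[S-1+\frac2\pi(N-S+1)^2]$ up to an error exponentially small in $(N-S)^2$.

Our tools are the $k$-support norm [11], [12], the extreme point method for removing randomization [13], [14], and two ideas from auction theory: ironing [15] and the realization of selection probabilities through majorization [16], [17].

Section II fixes the setting, and Section III reduces the problem to a convex one. Section IV solves the case $S=1$. Sections V and VI treat the local and the worst-case variance for general $S$. Section VII compares the results with sparsification of $\mathbf y$.

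## II. Review of Minimum Variance Estimation

Throughout, $1\le S<N$ and $1\le K\le N$. We take $\sigma=1$; the general case follows by scaling. An estimator is a measurable function of $\mathbf y$, and $v(\hat{\mathbf x};\mathbf x)\triangleq\mathsf E_{\mathbf x}\|\hat{\mathbf x}-\mathsf E_{\mathbf x}\hat{\mathbf x}\|_2^2$ is its variance. Identities between functions of $\mathbf y$ hold almost everywhere.

### A. Local and Worst-Case Variance

As in [2], let $\mathcal B_{\boldsymbol\gamma,\mathbf x_0}$ be the set of estimators with mean $\boldsymbol\gamma(\mathbf x)$ at every $\mathbf x\in\mathcal X_S$ and finite variance at $\mathbf x_0\in\mathcal X_S$. The bias function $\boldsymbol\gamma(\mathbf x)-\mathbf x$ is *valid* at $\mathbf x_0$ if this set is nonempty. Define

$$L^{(K)}_{\boldsymbol\gamma,\mathbf x_0}\triangleq\inf\{v(\hat{\mathbf x};\mathbf x_0):\hat{\mathbf x}\in\mathcal B_{\boldsymbol\gamma,\mathbf x_0}\text{ is }K\text{-sparse}\}.$$

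"Unbiased" means $\boldsymbol\gamma(\mathbf x)=\mathbf x$ on $\mathcal X_S$, and in that case we write $L^{(K)}_{\mathbf x_0}$. The *minimax variance* is

$$W_K\triangleq\inf_{\hat{\mathbf x}\text{ unbiased and }K\text{-sparse}}\ \sup_{\mathbf x\in\mathcal X_S}v(\hat{\mathbf x};\mathbf x).$$

### B. Basic Relations

For $A\subseteq[N]\triangleq\{1,\dots,N\}$, let $\mathbf z_A$ be the restriction of $\mathbf z$ to $A$, padded with zeros where needed. The operator $\mathsf M_A$ integrates the variables $y_j$, $j\in A$, against the standard normal density.

The Gaussian location family on $\mathbb R^I$ is complete. Hence an integrable $\mathbf u(\mathbf y)$ has mean zero on $\mathcal X_S$ if and only if $\mathsf M_{I^c}\mathbf u=\mathbf 0$ whenever $|I|=S$. In particular, an estimator $\mathbf a$ is unbiased if and only if

$$\mathsf M_{I^c}\mathbf a=\mathbf y_I\quad\text{for all }I\text{ with }|I|=S. \tag{2}$$

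For such an estimator and $\mathcal S(\mathbf x)\subseteq I$, conditioning on $\mathbf y_I$ gives

$$v(\mathbf a;\mathbf x)=S+\mathsf E_{\mathbf x}\|\mathbf a-\mathbf y_I\|_2^2. \tag{3}$$

Let $\Sigma_K(\mathbf z)$ be the sum of the $K$ largest $z_j^2$, or of all of them if there are fewer than $K$. If $\hat{\mathbf x}\in\mathcal X_K$ has support $A$, then $\|\hat{\mathbf x}-\mathbf z_A\|_2^2\ge0$ yields

$$\|\hat{\mathbf x}\|_2^2\ge2\hat{\mathbf x}^T\mathbf z-\Sigma_K(\mathbf z)\quad\text{for all }\mathbf z. \tag{4}$$

Our lower bounds follow by choosing $\mathbf z=\mathbf z(\mathbf y)$ so that the bias constraint determines the mean of $\hat{\mathbf x}^T\mathbf z$.

## III. The Support Norm Framework

The $K$-support norm [11], [12] is given by

$$\|\mathbf z\|_{(K)}^2\triangleq\min\Big\{\sum_j z_j^2/\theta_j:\ 0\le\theta_j\le1,\ \sum_j\theta_j\le K\Big\}, \tag{5}$$

with $0/0=0$. It equals $\|\mathbf z\|_2$ on $\mathcal X_K$. Off $\mathcal X_K$, the minimizer is $\theta_j=\min\{1,|z_j|/\nu\}$, with $\nu$ chosen so that $\sum_j\theta_j=K$. We have

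$$\|\mathbf z\|_2\le\|\mathbf z\|_{(K)}\le\min\big\{\|\mathbf z\|_1,\sqrt{N/K}\,\|\mathbf z\|_2\big\}.$$

The choice $\theta_j=\min\{1,K|z_j|/\|\mathbf z\|_1\}$ also shows that

$$\|\mathbf z\|_{(K)}^2\le\sum_j|z_j|\max\{|z_j|,\|\mathbf z\|_1/K\}. \tag{6}$$

*Theorem 1:* Let the estimator $\mathbf a$ be integrable at every $\mathbf x\in\mathcal X_S$. Then there is a nonrandomized $K$-sparse estimator $\hat{\mathbf x}$ such that, for all $\mathbf x\in\mathcal X_S$,

$$\mathsf E_{\mathbf x}\hat{\mathbf x}=\mathsf E_{\mathbf x}\mathbf a,\qquad \mathsf E_{\mathbf x}\|\hat{\mathbf x}\|_2^2=\mathsf E_{\mathbf x}\|\mathbf a\|_{(K)}^2.$$

Consequently, every bias function that is valid at $\mathbf x_0$ is realized by a $K$-sparse estimator with finite variance at $\mathbf x_0$. For such a bias function, the infimum defining $L^{(K)}_{\boldsymbol\gamma,\mathbf x_0}$ is attained, and

$$L^{(K)}_{\boldsymbol\gamma,\mathbf x_0}=\min_{\mathbf a\in\mathcal B_{\boldsymbol\gamma,\mathbf x_0}}\mathsf E_{\mathbf x_0}\|\mathbf a\|_{(K)}^2-\|\boldsymbol\gamma(\mathbf x_0)\|_2^2. \tag{7}$$

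*Proof:* Let $\boldsymbol\theta(\mathbf y)$ attain (5) for $\mathbf a(\mathbf y)$. The vertices of the polytope in (5) are the indicator vectors $\mathbf 1_A$ with $|A|\le K$. A fixed triangulation therefore gives measurable probability weights $q_A(\mathbf y)$ with $\boldsymbol\theta=\sum_Aq_A\mathbf 1_A$.

Let $\mathbf a^A$ have entries $a_j/\theta_j$ on $A$ and zero elsewhere, and put $\boldsymbol\chi_A=(\mathbf a^A,\|\mathbf a^A\|_1,\|\mathbf a^A\|_2^2)\in\mathbb R^{N+2}$. Then

$$\sum_Aq_A\boldsymbol\chi_A=(\mathbf a,\|\mathbf a\|_1,\|\mathbf a\|_{(K)}^2).$$

We will replace the weights by zeros and ones.

Partition $\mathbb R^N$ into countably many bounded measurable sets $D$, on each of which all $\boldsymbol\chi_A$ are bounded. Let $f(\mathbf y;\mathbf x)$ be the density of $\mathbf y$. For fixed $D$, consider all measurable probability weights $q'$ on $D$ with

$$\int_D\sum_A(q'_A-q_A)\boldsymbol\chi_A\,f(\mathbf y;\mathbf x)\,d\mathbf y=\mathbf 0\quad\text{for all }\mathbf x\in\mathcal X_S.$$

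They form a nonempty, convex, weak\* compact subset of $L^\infty$, which has an extreme point $q'$.

Suppose that $q'_A,q'_{A'}\ge\epsilon>0$ on a set $E$ of positive measure, where $A\ne A'$. Fix an integer $r>N(N+2)$. Translation is continuous in $L^1$, so for small $\eta>0$ there is a set $E_0$ of positive measure and diameter less than $\eta$ whose translates $E_0+\eta\mathbf m$, $\mathbf m\in[r]^N$, all lie in $E$. These translates are disjoint.

Put $\boldsymbol\chi=(\boldsymbol\chi_A-\boldsymbol\chi_{A'})f(\cdot;\mathbf 0)$. For $\mathbf y\in E_0$, require

$$\sum_{\mathbf m\in\Lambda}u(\mathbf y+\eta\mathbf m)\,\boldsymbol\chi(\mathbf y+\eta\mathbf m)=\mathbf 0$$

for every axis-parallel line $\Lambda$ of the grid $[r]^N$. These are $N(N+2)r^{N-1}$ homogeneous equations in $r^N$ scalar unknowns. Gaussian elimination gives a solution, measurable in $\mathbf y$, with largest modulus $\epsilon$. Set $u=0$ outside the translates.

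Since $S<N$, every $\mathbf x\in\mathcal X_S$ has some $x_j=0$. The ratio $f(\cdot;\mathbf x)/f(\cdot;\mathbf 0)$ is then constant in direction $j$, so

$$\int u\,(\boldsymbol\chi_A-\boldsymbol\chi_{A'})f(\mathbf y;\mathbf x)\,d\mathbf y=\mathbf 0.$$

Thus both perturbations $(q'_A\pm u,\,q'_{A'}\mp u)$ are feasible, contradicting extremality.

Hence $q'$ selects a single set $A(\mathbf y)$, and we put $\hat{\mathbf x}(\mathbf y)=\mathbf a^{A(\mathbf y)}(\mathbf y)$. Summing over $D$ proves the first assertion; the $\ell_1$ component of $\boldsymbol\chi_A$ ensures absolute convergence of the mean.

Finally, the likelihood ratios are square integrable at $\mathbf x_0$, so $\mathcal B_{\boldsymbol\gamma,\mathbf x_0}$ is a closed affine subset of $L^2$. The objective in (7) is convex, continuous, and coercive, and so has a minimizer. The first assertion gives "$\le$" in (7). The reverse inequality holds because the two norms agree on $\mathcal X_K$. ∎

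By Jensen's inequality and Theorem 1, allowing randomized estimators would change neither $L^{(K)}_{\boldsymbol\gamma,\mathbf x_0}$ nor $W_K$.

One instance of (7) can be solved at once. The maximum likelihood (ML) estimator keeps the $S$ entries of $\mathbf y$ of largest magnitude, and so gives equality in (4) for $K=S$ and $\mathbf z=\mathbf y$. If $\|\mathbf x_0\|_0<S$, each set $\mathcal S(\mathbf x_0)\cup\{j\}$ has at most $S$ elements. By completeness, the mean function then determines $\mathsf E_{\mathbf x_0}\{\hat{\mathbf x}^T\mathbf y\}$. At every such $\mathbf x_0$, the ML estimator therefore has the least variance among $S$-sparse estimators with its bias.

## IV. Unbiased Estimation for $S=1$

In this section the dimension is $n$, and $k$ nonzero entries are allowed, where $1\le k<n$.

### A. The Function $V(n,k)$

Let $Z$ be standard normal, let $F$ be the distribution function of $|Z|$, and put $\mu=\mathsf E|Z|=\sqrt{2/\pi}$. The $k$th largest of $n-1$ independent copies of $|Z|$ has distribution function

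$$p(t)=\sum_{j=0}^{k-1}\binom{n-1}{j}(1-F(t))^jF(t)^{n-1-j}.$$

Thus $p(t)$ is the probability that an entry of magnitude $t$ is among the $k$ largest when all other entries are noise. By symmetry, $\int p\,dF=k/n$.

The density of $\ln|Z|$ is log-concave. Hence so are its distribution and survival functions, the densities of its order statistics, and finally $s\mapsto p(e^s)$. The analytic function $tp'(t)/p(t)$ therefore decreases strictly, from $n-k$ at zero to $0$ at infinity.

If $k=n-1$, it follows that $t/p(t)$ is increasing. We then set $\tau=0$ and $c=\lim_{t\downarrow0}t/p(t)$.

If $k\le n-2$, then $p(t)/t$ rises from zero to a maximum and then falls to zero. Put

$$H(s)\triangleq\int_0^s\Big[p(t)-\frac{p(s)}{s}\,t\Big]dF(t).$$

We have $H(0+)=0$, $H(\infty)=k/n$, and $H'(s)=-(p(s)/s)'\int_0^st\,dF$. Hence $H$ has a unique positive zero $\tau$, which lies beyond the maximizer of $p(t)/t$, and $H<0$ exactly on $(0,\tau)$. We set $c=\tau/p(\tau)$.

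In both cases, define

$$\ell(t)\triangleq\begin{cases}c,&t\le\tau,\\ t/p(t),&t>\tau,\end{cases}\qquad V(n,k)\triangleq n\int_0^\infty t\,\ell(t)\,dF(t). \tag{8}$$

By construction, $\ell$ is continuous and nondecreasing, $\ell(t)\ge t$, and $\int t/\ell(t)\,dF=k/n$.

*Lemma 1:* $\ell'(t)\le1$ for $t>\tau$.

*Proof:* The Moore–Shannon inequality [18] states that $F(1-F)\,dp/dF\ge p(1-p)$ when $p$ is the probability of an increasing event in independent trials with success probability $F$. Also, $F(t)\le\mu t$ and $1-F(t)\le e^{-t^2/2}$, so $F(1-F)\le tF'$. Hence $tp'\ge p(1-p)$, and $\ell'=(1-tp'/p)/p\le1$. ∎

### B. The Optimal Estimator

*Theorem 2:* For $S=1$ and $1\le K<N$,

$$W_K=L^{(K)}_{\mathbf 0}=V(N,K),$$

and a single nonrandomized estimator attains both values.

*Proof:* We first assign a random score $t'$ to each magnitude $t$. For $t>\tau$, let $t'=t$.

Suppose $\tau>0$. On $(0,\tau)$, the function $p(t)-t/c$ has $F$-integral zero and changes sign once, from negative to positive, at some point $t_1$. For convex $\varphi$ with right derivative $\varphi'$,

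$$\varphi(p(t))-\varphi(t/c)\ge\varphi'(t/c)\,[p(t)-t/c]\ge\varphi'(t_1/c)\,[p(t)-t/c].$$

So if $t$ has law $F$ conditioned on $[0,\tau]$, then $\mathsf E\varphi(t/c)\le\mathsf E\varphi(p(t))$. Strassen's theorem [19] says that integrable variables $U,U'$ with $\mathsf E\varphi(U)\le\mathsf E\varphi(U')$ for all convex $\varphi$ can be coupled so that $\mathsf E\{U'|U\}=U$.

Since $p$ is injective, we obtain a Markov kernel $t\mapsto t'$ that preserves $F$, maps $[0,\tau]$ into itself, and satisfies

$$\mathsf E\{p(t')\,|\,t\}=t/\ell(t),\qquad \ell(t')=\ell(t). \tag{9}$$

Draw the scores of $|y_1|,\dots,|y_n|$ independently. Let $\theta_j(\mathbf y)$ be the probability that index $j$ has one of the $k$ highest scores. Define

$$\ell_j(\mathbf y)\triangleq\operatorname{sgn}(y_j)\,\ell(|y_j|),\qquad a^\star_j(\mathbf y)\triangleq\theta_j(\mathbf y)\,\ell_j(\mathbf y).$$

By (9), $\mathsf M_{\{j\}^c}\theta_j=|y_j|/\ell(|y_j|)$, and so $\mathsf M_{\{j\}^c}a_j^\star=y_j$. For $i\ne j$, we have $\mathsf M_{\{i\}^c}a^\star_j=0$ because $a_j^\star$ is odd in $y_j$. Thus $\mathbf a^\star$ is unbiased on $\mathcal X_1$.

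The indices with the highest scores carry the $k$ largest values of $|\ell_j|$. Therefore

$$\|\mathbf a^\star\|_{(k)}^2\le\sum_j\theta_j\ell_j^2=\Sigma_k(\boldsymbol\ell),\qquad \mathsf E_{\mathbf 0}\Sigma_k(\boldsymbol\ell)=\mathsf E_{\mathbf 0}\{\mathbf y^T\boldsymbol\ell\}=V(n,k). \tag{10}$$

For any unbiased $k$-sparse $\hat{\mathbf x}$ with finite variance at $\mathbf 0$, (2) gives $\mathsf E_{\mathbf 0}\{\hat{\mathbf x}^T\boldsymbol\ell\}=V$. Then (4) and (10) yield $v(\hat{\mathbf x};\mathbf 0)\ge2V-V=V$.

For the upper bound, put

$$\delta(t)\triangleq\mathsf E_{\mathbf 0}\{\Sigma_k(\boldsymbol\ell)\mid|y_1|=t\}-t^2.$$

Up to an additive constant, the conditional expectation equals $\int\ell^2(\max\{t,s\})\,dp(s)$. It is constant on $[0,\tau]$. For $t>\tau$, its derivative is $2p\ell\ell'=2t\ell'\le2t$, by Lemma 1. Also, $\Sigma_k(\boldsymbol\ell)\ge y_1^2$. Hence

$$\delta\ge0\text{ is nonincreasing},\qquad \delta(t)=\delta(0)-t^2\text{ on }[0,\tau],\qquad \mathsf E\,\delta(|Z|)=V-1. \tag{11}$$

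Apply Theorem 1 to $\mathbf a^\star$. At a signal whose only possibly nonzero entry is $\xi$, the resulting estimator has variance at most $1+\mathsf E\,\delta(|\xi+Z|)$. This is at most $V$, since $|\xi+Z|$ is stochastically at least as large as $|Z|$. ∎

For $k=n-1$ no scores are needed. The optimal estimator deletes the entry of smallest magnitude and divides each remaining $y_j$ by $1-(1-F(|y_j|))^{n-1}$.

### C. Size of $V(n,k)$

For $0<\kappa<1$, let $b$ solve $\mathsf E\min\{1,|Z|/b\}=\kappa$, and put

$$\psi(\kappa)\triangleq\mathsf E\{|Z|\max\{|Z|,b\}\}.$$

Also put $\bar V(n,k)\triangleq\mathsf E\|\mathbf z\|_{(k)}^2$ for $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$.

*Lemma 2:* For $1\le k<n$,

$$\frac{2n^2}{\pi k}\le n\psi(k/n)\le V(n,k)\le\bar V(n,k)\le\min\Big\{\frac{2n^2}{\pi k}\Big(1+\frac{\pi k}{n}\Big),\ n\psi(k/n)\Big(1+\frac2{\sqrt k}\Big)\Big\}.$$

In particular, $\bar V(n,k)\le n\psi(k/n)(1+\pi n^{-1/3})$.

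*Proof:* Minimizing $t^2/\vartheta+b^2\vartheta$ pointwise shows that $\psi(\kappa)$ is the minimum of $\int t^2/\vartheta(t)\,dF$ over $0\le\vartheta\le1$ with $\int\vartheta\,dF=\kappa$. The minimizer is $\vartheta(t)=\min\{1,t/b\}$.

The first inequality now follows from Cauchy–Schwarz, and the second from the feasible choice $t/\ell(t)$. The third follows from Theorems 1 and 2 with $\mathbf a=\mathbf y$. By (6), $\bar V\le(\mu^2n^2+n)/k+n$, which gives the first upper bound.

For the second, let $\vartheta_j=\min\{1,|z_j|/b\}$ with $\kappa=k/n$, and $\Theta=\sum_j\vartheta_j$. Use $\theta_j=\vartheta_j/\max\{1,\Theta/k\}$ in (5). The variable $\Theta-\vartheta_j$ is independent of $z_j$ and has mean and variance at most $k$. Thus $\mathsf E\{\max\{1,\Theta/k\}\,|\,z_j\}\le1+(1+\sqrt k)/k$, as required. The last claim follows by distinguishing $k\le n^{2/3}$ from $k>n^{2/3}$. ∎

For $k\ge n$ we set $V=\bar V=n$, $\theta_j=1$, and $\boldsymbol\ell=\mathbf a^\star=\mathbf y$, so that (10) remains true.

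## V. Minimum Achievable Variance

*Theorem 3:* Let $K\ge S$, $V=V(N-S,K)$, and $\bar V=\bar V(N-S,K)$. For every $\mathbf x_0\in\mathcal X_S$,

$$S+g(\mathbf x_0)V\ \le\ L^{(K)}_{\mathbf x_0}\ \le\ S+g(\mathbf x_0)\Big[\bar V+4\sqrt{\bar V(\|\mathbf x_0\|_2^2+S)}\Big]. \tag{12}$$

Moreover, $L^{(K)}_{\mathbf x_0}=S+(1+o(1))\,g(\mathbf x_0)V$ in each of the following limits:

1.) $N-S\to\infty$ with $\|\mathbf x_0\|_2^2+S=o(V)$.

2.) $\mathbf x_0=t\bar{\mathbf x}$ with $t\to\infty$, where $N,S,K,\bar{\mathbf x}$ are fixed and $\|\bar{\mathbf x}\|_0=S$.

*Proof:* Fix $I\supseteq\mathcal S(\mathbf x_0)$ with $|I|=S$. Write $g=g(\mathbf x_0)$ and $\rho^2=\|\mathbf x_0\|_2^2+S$. We use the weight function of [2],

$$h\triangleq1-\prod_{i\in I}(1-\alpha_i),\qquad\alpha_i\triangleq\exp(-x_{0,i}y_i-x_{0,i}^2/2).$$

For $A\subseteq I$ and $\alpha_A=\prod_{i\in A}\alpha_i$,

$$\alpha_A f(\mathbf y;\mathbf x_0)=e^{-\|\mathbf x_{0,A}\|_2^2}f(\mathbf y;\mathbf x_0-\mathbf x_{0,A}). \tag{13}$$

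Together with $\mathsf M_{\{i\}}\alpha_i=1$, this gives $\mathsf E_{\mathbf x_0}\alpha_i=\mathsf E_{\mathbf x_0}\alpha_i^2=e^{-x_{0,i}^2}$, and so $\mathsf E_{\mathbf x_0}h^2=g$.

*Lower bound.* Let $\hat{\mathbf x}$ be unbiased and $K$-sparse, with finite variance at $\mathbf x_0$. Take $\mathbf z=\mathbf y_I+h\,\boldsymbol\ell(\mathbf y_{I^c})$ in (4), where $\boldsymbol\ell$ is formed with $(n,k)=(N-S,K)$.

If $A\ne\emptyset$ and $j\notin I$, the set $(I\setminus A)\cup\{j\}$ has at most $S$ elements. Hence (2) and (13) give

$$\mathsf E_{\mathbf x_0}\{\hat x_j\alpha_A\ell_j\}=e^{-\|\mathbf x_{0,A}\|_2^2}\,\frac{V}{N-S}.$$

Expanding $h$ yields $\mathsf E_{\mathbf x_0}\{\hat{\mathbf x}^T\mathbf z\}=\rho^2+gV$. Also $\Sigma_K(\mathbf z)\le\|\mathbf y_I\|_2^2+h^2\Sigma_K(\boldsymbol\ell)$, and the right side has mean $\rho^2+gV$. Thus $\mathsf E_{\mathbf x_0}\|\hat{\mathbf x}\|_2^2\ge\rho^2+gV$, which is the lower bound.

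*Upper bound.* The estimator $\mathbf a=\mathbf y_I+h\mathbf y_{I^c}$ is unbiased, because $h$ has mean one whenever the signal vanishes somewhere on $I$. Since $K\ge S$,

$$\|\mathbf a\|_{(K)}\le\|\mathbf y_I\|_2+|h|\,\|\mathbf y_{I^c}\|_{(K)}.$$

From $|h|\le\sum_{A\ne\emptyset}\alpha_A$ and (13),

$$\mathsf E_{\mathbf x_0}\{|h|\,\|\mathbf y_I\|_2\}\le\rho\Big[\prod_{i\in I}(1+e^{-x_{0,i}^2})-1\Big]\le\frac{\rho g}{1-g}.$$

By Cauchy–Schwarz, the same expectation is at most $\rho\sqrt g$. It is therefore always at most $2\rho g$. Now (7) gives the upper bound in (12), and Lemma 2 gives limit 1.

*High SNR.* Let $\tilde\alpha_i$ be $\alpha_i1\{x_{0,i}y_i\le-x_{0,i}^2/2\}$ divided by $\mathsf P(Z\le|x_{0,i}|/2)$. Then $\mathsf M_{\{i\}}\tilde\alpha_i=1$ and $\mathsf E_{\mathbf x_0}\tilde\alpha_i^2\sim e^{-x_{0,i}^2}$. Put

$$h_1=\sum_{i\in I}\tilde\alpha_i\prod_{j\in I\setminus\{i\}}(1-\tilde\alpha_j),\qquad h_2=1-\prod_{i\in I}(1-\tilde\alpha_i)-h_1,$$

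$$\mathbf a=\mathbf y_I+h_1\mathbf a^\star(\mathbf y_{I^c})+h_2\mathbf y_{I^c}.$$

To check unbiasedness, count the zeros of $\mathbf x\in\mathcal X_S$ in $I$.

- With no zero, $\mathbf x_{I^c}=\mathbf 0$, and the last two terms have mean zero.
- With one zero, $\mathbf x_{I^c}$ is 1-sparse, and $h_1+h_2$ has mean one.
- With two or more zeros, $h_1$ has mean zero and $h_2$ has mean one.

Both $h_2$ and $h_1-\sum_i\tilde\alpha_i$ are fixed linear combinations of products $\tilde\alpha_A$ with $|A|\ge2$. Hence $\mathsf E_{\mathbf x_0}h_1^2\sim g$ and $\mathsf E_{\mathbf x_0}h_2^2=O(g^2)$.

Let $\xi=\min_{i\in I}|x_{0,i}|$. For $A\neq\emptyset$, (13) and Cauchy–Schwarz give

$$\mathsf E_{\mathbf x_0}\{\tilde\alpha_A\|\mathbf y_I\|_2\}\le2^Sg\rho\,e^{-\xi^2/16}=o(g).$$

The triangle inequality and (10) now yield $\mathsf E_{\mathbf x_0}\|\mathbf a\|_{(K)}^2\le\rho^2+(1+o(1))gV$. This proves limit 2. ∎

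For example, fix $K=S$, let $N\to\infty$, and let the $S$ nonzero entries have squared magnitude $\beta\ln N$, with $\beta>0$. The bound (1) exceeds the oracle variance $S$ by $(1+o(1))SN^{1-\beta}$. For $S$-sparse estimators, the excess is $(1+o(1))\frac2\pi N^{2-\beta}$. Sparse estimates thus double the SNR threshold for reaching the oracle variance.

## VI. Minimax Variance

*Theorem 4:* If $K<S$, then $W_K=\infty$. For $S\le K<N$, put $n=N-S+1$, $k=K-S+1$, and $\lambda=n/k$. Then:

1.) $S-1+V(n,k)\le W_K<\infty$.

2.) There is an absolute constant $C_0$ such that $\lambda^2\ge C_0\ln n$ implies

$$0\le W_K-\Big(S-1+\frac{2n^2}{\pi k}\Big)\le e^{-\lambda^2/C_0}.$$

3.) As $n\to\infty$, uniformly in $S$ and $K$,

$$W_K=S-1+n\psi(k/n)\big[1+O(n^{-1/3})\big].$$

The idea is that $S-1$ very large signal entries must be kept. This leaves the problem of Section IV on the other $n$ entries, with $k$ nonzero values available. The difficulty is to realize this reduction with exact unbiasedness on all of $\mathcal X_S$.

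### A. Lower Bounds

If $K<S$ and $|I|=S$, every $K$-sparse vector has squared distance at least $t^2$ from $t\mathbf 1_I$. Hence $W_K=\infty$.

For $K\ge S$, take $|J|=S-1$, $\mathbf x=t\mathbf 1_J$, and $\mathbf z=\mathbf y_J+\boldsymbol\ell(\mathbf y_{J^c})$. Here and below, $\boldsymbol\ell$, $\mathbf a^\star$, and $V$ are formed with $(n,k)$. By (2), every unbiased estimator with finite variance at $\mathbf x$ satisfies $\mathsf E_{\mathbf x}\{\hat{\mathbf x}^T\mathbf z\}=\mathsf E_{\mathbf x}\|\mathbf y_J\|_2^2+V$.

As $t\to\infty$, the difference $\Sigma_K(\mathbf z)-\|\mathbf y_J\|_2^2$ tends to $\Sigma_k(\boldsymbol\ell)$ and stays in $[0,\|\boldsymbol\ell\|_2^2]$. Dominated convergence, (4), and (10) give $W_K\ge S-1+V$. With Lemma 2, this proves all the lower bounds.

### B. A Nearly Unbiased Estimator

Assume $\lambda^2\ge C_0\ln n$, with $C_0$ large. Call a quantity *negligible* if its modulus is at most $n^Ce^{-\lambda^2/C}$, where $C$ is an absolute constant independent of $C_0$. It suffices to prove part 2 with a negligible error.

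From $k/n=\int t/\ell\,dF\le\mu/c$ we get $c\le\mu\lambda\le n$. At $s=\lambda/2$, we have $1-p(s)\le ne^{-s^2/2}$ and $\int_0^st\,dF=\mu(1-e^{-s^2/2})$. Hence $p(s)\int_0^st\,dF>1/2$, so $H(s)<0$ and $\tau>\lambda/2$. Lemma 1 gives $\ell(t)\le c+t\,1\{t>\tau\}$, and therefore

$$V\le\frac{2n^2}{\pi k}+\text{negligible}. \tag{14}$$

By Theorem 2, this settles part 2 for $S=1$. Now let $S\ge2$.

Put $T=\lambda/20$, and call an index $j$ *large* if $|y_j|>T$. Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the ordered magnitudes. If at least $S-1$ indices are large, let $B$ index the $n$ smallest magnitudes and put

$$\mathbf w\triangleq\mathbf a^\star(\mathbf y_B)-\mathbf y_B.$$

Otherwise put $\mathbf w=\mathbf 0$.

For $j\in B$ we have $|w_j|\le\ell(|y_j|)\le c+|y_j|$. The entry of largest magnitude in $B$ even satisfies $|w_j|\le c$, since $\theta_j=1$ if that magnitude exceeds $\tau$. Thus, whenever $|I|=S$,

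$$\|\mathbf w\|_1\le n(n+y_{(S+1)})\le n(n+\|\mathbf y_{I^c}\|_2). \tag{15}$$

For standard normal $\mathbf y_{I^c}$, the right side has root mean square at most $2n^2$.

Fix such an $I$ and condition on $\mathbf y_I$. Let $t_1\le t_2$ be the two smallest magnitudes in $\mathbf y_I$, and let $i$ be the position of $t_1$. Define the event

$$\mathcal G\triangleq\big\{\|\mathbf y_{I^c}\|_\infty<\max\{T,t_2\}\big\}.$$

Its complement has conditional probability at most $ne^{-\max\{T,t_2\}^2/2}$. On $\mathcal G$:

- If $t_2\le T$, then $\mathbf w=\mathbf 0$.
- If $t_2>T$, then $B=I^c\cup\{i\}$, so $\mathbf w=\mathbf a^\star(\mathbf y_{I^c\cup\{i\}})-\mathbf y_{I^c\cup\{i\}}$.

Viewed as a function of all $\mathbf y_{I^c}$, the last expression is annihilated by $\mathsf M_{I^c}$ and obeys the final bound in (15). Cauchy–Schwarz on $\mathcal G^c$ therefore gives, in both cases,

$$\|\mathsf M_{I^c}\mathbf w\|_1\le4n^{5/2}e^{-\max\{T,t_2\}^2/4}. \tag{16}$$

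### C. Removing the Bias

Define commuting operators by

$$\mathsf Q_j\varphi\triangleq\frac{1\{|y_j|\le T\}}{F(T)}\,\mathsf M_{\{j\}}\varphi,\qquad \mathsf Q_A\triangleq\prod_{j\in A}\mathsf Q_j.$$

They satisfy $\mathsf M_{\{j\}}(1-\mathsf Q_j)=0$. Put

$$\mathbf r\triangleq\sum_{|A|\le S}\prod_{j\in A}(1-\mathsf Q_j)\,\mathsf Q_{A^c}\mathbf w=\sum_{|A|\le S}(-1)^{S-|A|}\binom{N-|A|-1}{S-|A|}\mathsf Q_{A^c}\mathbf w. \tag{17}$$

The second form follows by expanding the products and summing alternating binomial coefficients.

The difference $\mathbf w-\mathbf r$ is the first sum in (17) taken over $|A|>S$ instead. Every $\mathbf x\in\mathcal X_S$ vanishes somewhere on each such $A$, so each term has mean zero. Hence

$$\mathbf a\triangleq\mathbf y+\mathbf w-\mathbf r$$

is exactly unbiased.

*Lemma 3:* $(1+y_{(S)})\|\mathbf r\|_1$ is negligible, uniformly in $\mathbf y$ and $S$.

*Proof:* Suppose that $\mathbf y$ has $S-d$ large indices. Only sets $A$ containing all of them contribute to the second sum in (17). Thus $\mathbf r=\mathbf 0$ if $d<0$.

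For $d\ge0$, the contributing sets satisfy $|A^c|\le n-1+d$. Since $F(T)^n\ge1/2$, we have $F(T)^{-|A^c|}\le2^{d+1}$. The moduli of their coefficients sum to

$$\sum_{l=0}^d\binom{n-1+d}{l}\binom{n-2+d-l}{d-l}\le2^d\binom{n-1+d}{d}\le(2n)^d.$$

If $d=0$, then $y_{(S)}>T$, and (16) gives $\|\mathbf r\|_1\le8n^{5/2}e^{-y_{(S)}^2/4}$, which suffices.

If $d\ge1$, then $y_{(S)}\le T$, so we only need $\|\mathbf r\|_1$ to be negligible. For $d=1$ this follows from (16), because $\mathsf M_{A^c}\mathbf w$ is an average of $\mathsf M_{I^c}\mathbf w$ for any $I\supseteq A$ with $|I|=S$.

For $d\ge2$, the integrand of $\mathsf M_{A^c}\mathbf w$ vanishes unless at least $d-1$ of the integration variables are large. With $\varepsilon=1-F(T)$, this has probability at most $\binom{n-1+d}{d-1}\varepsilon^{d-1}\le(2n\varepsilon)^{d-1}$. By (15) and Cauchy–Schwarz,

$$\|\mathbf r\|_1\le2^{d+1}(2n)^d\cdot2n^2(2n\varepsilon)^{(d-1)/2}=16n^3(32n^3\varepsilon)^{(d-1)/2}.$$

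This is negligible uniformly in $d\ge2$. ∎

### D. Bounding the Variance

Let $\hat{\mathbf x}$ be obtained from $\mathbf a$ by Theorem 1. For $|B|>N-K$, define

$$\Gamma_B(\mathbf z)\triangleq\|\mathbf z_B\|_{(|B|-N+K)}^2-\|\mathbf z_B\|_2^2\ge0.$$

Taking $\theta_j=1$ outside $B$ in (5) shows that $\Gamma_{[N]}\le\Gamma_B$.

Fix $\mathbf x\in\mathcal X_S$ and $I\supseteq\mathcal S(\mathbf x)$ with $|I|=S$. By (3),

$$v(\hat{\mathbf x};\mathbf x)=S+\mathsf E_{\mathbf x}\big\{\Gamma_{[N]}(\mathbf a)+\|\mathbf y_{I^c}+\mathbf w-\mathbf r\|_2^2\big\}.$$

If at least $S-1$ indices are large, keep the set $B$ from Section VI-B. Otherwise, let $B$ consist of $n+1$ indices that are not large, including all of $I^c$ if possible. In both cases $\|(\mathbf y+\mathbf w)_B\|_1\le2n(n+y_{(S)})$.

Both norms in $\Gamma_B$ are dominated by the $\ell_1$ norm. Lemma 3 and (15) therefore allow us to drop $\mathbf r$:

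$$v(\hat{\mathbf x};\mathbf x)\le S+\mathsf E_{\mathbf x}\Omega+\text{negligible},\qquad\Omega\triangleq\Gamma_B(\mathbf y+\mathbf w)+\|\mathbf y_{I^c}+\mathbf w\|_2^2. \tag{18}$$

When $|B|=n$, we have $\Gamma_B(\mathbf y+\mathbf w)\le\sum_j\theta_j(1-\theta_j)\ell_j^2\le kc^2$, because $\theta_j\in\{0,1\}$ for $|y_j|>\tau$. When $|B|=n+1$, it is at most $(n+1)^2T^2$. With (15), this shows that $\mathsf E_{\mathbf x}\{\Omega1_{\mathcal G^c}\}$ is negligible. It remains to bound $\mathsf E_{\mathbf x}\{\Omega1_{\mathcal G}\mid\mathbf y_I\}$.

*Case $t_2>T$.* On $\mathcal G$,

$$\Omega=\|\mathbf a^\star\|_{(k)}^2-\|\mathbf a^\star\|_2^2+\|\mathbf a^\star-\mathbf y_{\{i\}}\|_2^2,$$

with $\mathbf a^\star$ evaluated at $\mathbf y_{I^c\cup\{i\}}$. The right side is nonnegative off $\mathcal G$ as well. By (10) and $\mathsf M_{I^c}a_i^\star=y_i$, its conditional mean is at most $\delta(t_1)$.

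*Case $t_2\le T$.* On $\mathcal G$, we have $\mathbf w=\mathbf 0$ and $B\supseteq I^c$. Put $Y=\|\mathbf y_{I^c}\|_1+2T$. By (6),

$$\Omega\le\|\mathbf y_B\|_{(k+1)}^2\le\frac{Y^2}{k+1}+(k+1)T^2\,1\{Y<(k+1)T\}.$$

Here $0.6n\le\mathsf EY\le\mu n+2T$, the variance of $Y$ is at most $n$, and $(k+1)T\le n/10$. By Chebyshev's inequality, the last term has mean at most $T$. Also, $\mu^2n^2/(k+1)\le V-\lambda^2/\pi$ by Lemma 2. For $\lambda\ge15$, the conditional mean is therefore at most

$$V-\frac{\lambda^2}{\pi}+4\mu\lambda T+2T^2+\lambda+T\ \le\ V-1-T^2\ \le\ \delta(T).$$

The last step uses (11) and $T<\tau$.

Thus the conditional mean is at most $\delta(T)$, unless exactly one index $i\in I$ is not large, in which case it is at most $\delta(|y_i|)$. Given that $i$ is the only such index, $|y_i|$ has a density on $[0,T]$ proportional to $\cosh(x_it)$ with respect to $F$. This density is nondecreasing, so (11) gives

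$$\mathsf E_{\mathbf x}\{\Omega1_{\mathcal G}\}\le\mathsf E\{\delta(|Z|)\mid|Z|\le T\}\le\frac{V-1}{F(T)}.$$

Together with (14) and (18), this proves part 2.

Without the assumption on $\lambda$, the construction is unchanged. The estimates in Lemma 3 and (18) then hold with "negligible" replaced by "bounded by a constant depending on $N$", and $\mathsf E_{\mathbf x}\Omega$ is bounded uniformly in $\mathbf x$. Hence $W_K<\infty$ for $S\ge2$. Theorem 2 covers $S=1$, so part 1 is complete.

For part 3 with $k\le\sqrt n$, use part 2 and Lemma 2. For $k>\sqrt n$, apply Theorem 1 to $\mathbf a=\mathbf y$. By (5),

$$\|\mathbf y\|_{(K)}^2\le\|\mathbf y_I\|_2^2+\|\mathbf y_{I^c}\|_{(k-1)}^2\le\|\mathbf y_I\|_2^2+\frac{k}{k-1}\|\mathbf y_{I^c}\|_{(k)}^2.$$

So $W_K\le S+\frac{k}{k-1}\bar V(n,k)$. Lemma 2 and $\psi\ge1$ finish the proof of Theorem 4. ∎

## VII. Comparison with Sparsification of the Observation

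Let $S\le K<N$. Consider any randomized $K$-sparse estimator $\tilde{\mathbf x}$ with $\mathsf E\{\tilde{\mathbf x}|\mathbf y\}=\mathbf y$. This class includes the optimal unbiased sparsifier of a known vector [8]–[10].

Take $\mathbf x=t\mathbf 1_I$ with $|I|=S$, and use $\mathbf z=\mathbf y_I+b\operatorname{sgn}(\mathbf y_{I^c})$ in (4), where $b>0$. Letting $t\to\infty$ as in Section VI-A shows that the worst-case variance is at least $S+2b\mu(N-S)-(K-S)b^2$. Optimizing over $b$ gives

$$\sup_{\mathbf x\in\mathcal X_S}v(\tilde{\mathbf x};\mathbf x)\ge S+\frac2\pi\,\frac{(N-S)^2}{K-S},$$

where the right side is infinite for $K=S$. In contrast, under the condition of Theorem 4, part 2,

$$W_K=S-1+\frac2\pi\,\frac{(N-S+1)^2}{K-S+1}$$

up to an exponentially small error.

For fixed $K-S$ and large $N-S$, knowledge of the signal's sparsity is thus worth one more nonzero entry in the estimate. At $K=S+1$, it reduces the variance in excess of $S$ by an asymptotic factor of at least two. At $K=S$, it turns an unbounded variance into a bounded one.

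## VIII. Conclusion

In the SSNM with $S<N$, requiring sparse estimates leaves the class of valid bias functions unchanged and replaces the Euclidean norm in the minimum variance problem by the $K$-support norm. For unbiased estimation with $K\ge S$, the cost is described by the function $V$ in (8). It gives the exact minimax variance for $S=1$, a local bound that is asymptotically exact at high SNR, and the asymptotic minimax variance for every $S$ as $N-S\to\infty$.

Two points remain open. For $S\ge2$, we have not decided whether $W_K=S-1+V(n,k)$ holds exactly in the range where the difference is shown to be exponentially small. Also, Theorem 1 removes randomization by an existence argument, so an explicit nonrandomized optimal estimator is given here only for $S=1$ and $K=N-1$.
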